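\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{On robustness to tuning under randomized step sizes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drawing the step size of a Metropolis--Hastings algorithm afresh at each iteration limits the damage done by choosing its scale $h$ too large. Grazzi, Livingstone and Riou-Durand showed that the spectral gaps of both the auxiliary-variable and the marginalized kernel then decay no faster than $1/h$. Their proof combines a Dirichlet form computation with a comparison theorem for auxiliary-variable samplers. We obtain both bounds from one two-sided inequality and a symmetry. The proof invokes no comparison theorem, and uses only that the base algorithm is reversible and moves only to points it has proposed. It also covers proposals without densities, and leads to a necessary and sufficient condition on the step size distribution.
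\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) methods approximate expectations under a distribution $\pi$ by averaging along a Markov chain that leaves $\pi$ invariant. In the Metropolis--Hastings algorithm the chain proposes a move, whose length is governed by a step size, and then decides whether to make it. If the step size is too large then almost every move is refused. For gradient-based proposals, the spectral gap can then vanish exponentially fast as the step size grows \citep{LZ22}.

One remedy is to use the step size $hz$, where $z$ is drawn from a fixed distribution $\mu$ at each iteration. The acceptance probability can be computed either for the value of $z$ that was drawn, giving the auxiliary-variable kernel $\overline P_h$, or with $z$ integrated out of the proposal, giving the marginalized kernel $M_h$. The main robustness result of \citet[Theorem~1]{GLR26} is that, under a condition on $\mu$, a positive spectral gap for $\overline P_1$ implies gaps of order at least $1/h$ for both kernels as $h\to\infty$. This note gives a direct proof.

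\subsection{Main contributions}

We prove the theorem under its original hypotheses, in a form valid for every $h\ge1$ (Theorem~\ref{thm:main}). The argument is as follows. At equilibrium, the rate at which $\overline P_h$ moves from $x$ to $y$ is at least $C/h$ times the same rate for $\overline P_1$, and at most the rate at which that move is proposed. By reversibility it is also at most the rate at which the opposite move is proposed. The smaller of these two proposal rates is exactly the rate at which $M_h$ makes the move.

The proof is complete by the end of Section~\ref{sec:proof}. As a complement, Section~\ref{sec:which} determines all distributions $\mu$ for which the theorem is true. The other theorem of \citet{GLR26}, on scaling limits, is treated briefly in Section~\ref{sec:scaling}, where we claim no simplification.

\subsection{Related literature}

The proof of \citet{GLR26} is the only one we know of, and it has two parts. Their Proposition~4 compares the Dirichlet forms of $\overline P_h$ and $\overline P_1$ by rescaling the step size. Their Proposition~1 compares $M_h$ with $\overline P_h$. It is quoted from \citet[Proposition~1]{TP18}, who treat the auxiliary sampler on an extended state space and refer in turn to \citet[Proposition~2]{S11}. We keep the rescaling, which appears here as \eqref{eq:weights}. The saving is in the second part, where the extended space and the quoted results are replaced by an exchange of $x$ and $y$.

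That exchange is classical: it is the reason the Metropolis--Hastings rule is the best acceptance rule for a given proposal \citep{P73}; see also \citet[Lemma~11.1]{AF02} and \citet{BD01}. Our observation is only that it suffices here. The closest earlier argument is that of \citet{T98}, who compares the two ways of mixing countably many proposals by bounding a sum of minima by a minimum of sums. His argument is also short, and adapts to the present setting. It uses the explicit acceptance rule of each component and a common dominating measure, and ours needs neither (Remark~\ref{rem:general}).

Bounds on spectral gaps through ratios of mixture weights are familiar for random-scan Gibbs samplers \citep[e.g.][]{CLR18}. \citet{Q26} proves an explicit lower bound, of order $1/h$ for large $h$, for the uniformly randomized Langevin algorithm on smooth strongly log-concave targets. That work establishes a gap for a particular algorithm, whereas the theorem considered here transfers a given gap between scales for any algorithm.

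\section{Algorithms with a randomized step size}

\subsection{Metropolis--Hastings kernels}

Let $\pi$ be a probability density on $\cX\subset\RR^d$. We use the same symbol for a density and its measure, and relations between densities are understood to hold almost everywhere. If a Markov kernel has the form $P(x,dy)=p(x,y)\,dy+r(x)\delta_x(dy)$, we call $\pi(x)p(x,y)$ its \emph{flow}.

The Metropolis--Hastings kernel with proposal density $Q$ draws $y\sim Q(x,\cdot)$, moves there with probability $\min\{1,\pi(y)Q(y,x)/(\pi(x)Q(x,y))\}$, and otherwise stays at $x$. Its flow is therefore
\begin{equation}\label{eq:mh}
\min\{\pi(x)Q(x,y),\ \pi(y)Q(y,x)\}.
\end{equation}
Let $Q_u(x,y)$ be proposal densities indexed by a step size $u>0$ and measurable in $(u,x,y)$. Write $P_u$ for the corresponding Metropolis--Hastings kernels and $s_u$ for their flows. All that the main proof needs from them is
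\begin{equation}\label{eq:base}
s_u(x,y)=s_u(y,x),\qquad 0\le s_u(x,y)\le\pi(x)Q_u(x,y).
\end{equation}

\subsection{Auxiliary-variable and marginalized kernels}

Let $\mu$ be a probability density on $(0,\infty)$. If $z\sim\mu$, then the step size $hz$ has density $\mu_h(u):=\mu(u/h)/h$. Set
\[
\overline P_h(x,dy):=\int_0^\infty P_u(x,dy)\,\mu_h(u)\,du,
\qquad
\overline Q_h(x,y):=\int_0^\infty Q_u(x,y)\,\mu_h(u)\,du.
\]
The \emph{auxiliary-variable kernel} is $\overline P_h$. Its flow is the symmetric function
\begin{equation}\label{eq:mix}
\overline s_h(x,y):=\int_0^\infty s_u(x,y)\,\mu_h(u)\,du.
\end{equation}
The \emph{marginalized kernel} $M_h$ is the Metropolis--Hastings kernel with proposal $\overline Q_h$. Its flow $m_h$ is \eqref{eq:mh} with $Q=\overline Q_h$. The hypothesis of \citet{GLR26} on $\mu$ is the following.

\begin{assumption}\label{ass:mu}
For some $C>0$, we have $\mu(u/h)\ge C\mu(u)$ whenever $u>0$ and $h\ge1$. Equivalently,
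\begin{equation}\label{eq:weights}
\mu_h\ge\frac Ch\,\mu_1\qquad\text{for all }h\ge1.
\end{equation}
\end{assumption}

\section{Spectral gap analysis}

\subsection{Dirichlet forms and spectral gaps}

For a $\pi$-reversible kernel $P$ with flow $s$, the Dirichlet form and the (right) spectral gap are
\begin{equation}\label{eq:gap}
\cE(P,f):=\frac12\iint (f(y)-f(x))^2\,s(x,y)\,dx\,dy,
\qquad
\Gap(P):=\inf_{\Var_\pi(f)=1}\cE(P,f).
\end{equation}
These are the usual definitions, since staying at $x$ contributes nothing to the Dirichlet form. We write $g(h)=\Omega(h^{-1})$ when $\liminf_{h\to\infty}h\,g(h)>0$.

\subsection{Robustness to tuning}\label{sec:proof}

\begin{theorem}[\citealp{GLR26}]\label{thm:main}
Under Assumption~\ref{ass:mu}, for every $h\ge1$,
\[
\Gap(M_h)\ \ge\ \Gap(\overline P_h)\ \ge\ \frac Ch\,\Gap(\overline P_1).
\]
In particular, if $\Gap(\overline P_1)>0$ then $\Gap(M_h)$ and $\Gap(\overline P_h)$ are both $\Omega(h^{-1})$.
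\end{theorem}

\begin{proof}
In the integral \eqref{eq:mix}, bound $\mu_h$ from below by \eqref{eq:weights}, or $s_u$ from above by \eqref{eq:base}. This gives
\begin{equation}\label{eq:key}
\frac Ch\,\overline s_1(x,y)\ \le\ \overline s_h(x,y)\ \le\ \pi(x)\overline Q_h(x,y).
\end{equation}
The middle term is symmetric in $x$ and $y$, so it is also at most $\pi(y)\overline Q_h(y,x)$. The minimum of these two upper bounds is $m_h(x,y)$. Hence $(C/h)\,\overline s_1\le\overline s_h\le m_h$, and inserting this in \eqref{eq:gap} proves the claim.
\end{proof}

\begin{remark}[Other base kernels]\label{rem:general}
Suppose only that each $P_u$ is $\pi$-reversible, that $P_u(x,A)\le Q_u(x,A)$ whenever $x\notin A$, and that the mixture $\overline Q_h$ has a density. The measure $F_h(dx,dy):=\mathbf 1_{\{x\ne y\}}\pi(dx)\overline P_h(x,dy)$ is then symmetric, and the same two bounds give
\[
(C/h)\,F_1\le F_h\le\pi(x)\overline Q_h(x,y)\,dx\,dy.
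\]
So $F_1$ and $F_h$ have densities satisfying \eqref{eq:key}, and the proof continues unchanged. This allows any reversible acceptance rule. It also allows mutually singular proposals such as $y=x\pm u$ on $\RR$, which are of the kind discussed in \citet[Section~2.3]{GLR26}.
\end{remark}

\subsection{Robust step size distributions}\label{sec:which}

We now drop Assumption~\ref{ass:mu}, and measure its failure by
\[
A(C,h):=\{u>0:\mu(u/h)<C\mu(u)\},\qquad \varepsilon(C,h):=\mu(A(C,h)).
\]
The exceptional set can be discarded at an additive cost, a device also used in comparisons through weak Poincar\'e inequalities \citep{ALPW22}.

\begin{proposition}\label{prop:defect}
For any density $\mu$ and any $C,h>0$,
\[
\Gap(M_h)\ \ge\ \Gap(\overline P_h)\ \ge\ \frac Ch\left(\Gap(\overline P_1)-2\varepsilon(C,h)\right).
\]
\end{proposition}

\begin{proof}
The bound $\overline s_h\le m_h$ did not use Assumption~\ref{ass:mu}, so the first inequality holds. For the second, let $f$ have mean zero and variance one. Then $0\le\cE(P_u,f)\le2$, because $(a-b)^2\le2a^2+2b^2$ and $P_u$ preserves $\pi$. Since $\mu_h\ge(C/h)\mu$ outside $A(C,h)$,
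\[
\cE(\overline P_h,f)=\int_0^\infty\cE(P_u,f)\,\mu_h(u)\,du
\ \ge\ \frac Ch\left(\cE(\overline P_1,f)-2\varepsilon(C,h)\right).
\]
Now take the infimum over $f$.
\end{proof}

This identifies the weakest hypothesis on $\mu$ under which the rate $1/h$ is guaranteed.

\begin{theorem}\label{thm:iff}
For a probability density $\mu$ on $(0,\infty)$, the following are equivalent:
\begin{itemize}
\item[(i)] $\lim_{C\downarrow0}\limsup_{h\to\infty}\varepsilon(C,h)=0$;
\item[(ii)] $\Gap(\overline P_h)=\Omega(h^{-1})$ for every $\pi$ and $(Q_u)_{u>0}$ with $\Gap(\overline P_1)>0$;
\item[(iii)] $\Gap(M_h)=\Omega(h^{-1})$ for every $\pi$ and $(Q_u)_{u>0}$ with $\Gap(\overline P_1)>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Given (i), choose $C$ with $\limsup_{h\to\infty}\varepsilon(C,h)<\Gap(\overline P_1)/2$. Proposition~\ref{prop:defect} then gives (ii). It also shows that (ii) implies (iii).

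Suppose that (i) fails. As $\varepsilon$ is non-decreasing in $C$, there are $\delta\in(0,1)$ and $h_n\to\infty$ such that the sets $A_n:=A(1/n,h_n)$, $n\ge1$, satisfy $\mu(A_n)\ge\delta$. By their definition, $\mu_{h_n}(A_n)\le1/(nh_n)$. Put $A_0:=(0,\infty)$.

Take $\cX=\RR$ and $\pi$ uniform on $(0,1]$, and partition $(0,1]$ into the intervals $I_n:=(2^{-n-1},2^{-n}]$, $n\ge0$. Let $Q_u(x,\cdot):=\pi$ if $(x,u)\in I_n\times A_n$ for some $n\ge0$, and let $Q_u(x,\cdot)$ be uniform on $(1,2]$ otherwise. All flows vanish outside $(0,1]^2$.

For $x\in I_n$ and $y\in I_0$, \eqref{eq:mh} gives $s_u(x,y)=\mathbf 1_{A_n}(u)$, so $\overline s_1(x,y)\ge\delta$. Therefore
\[
\cE(\overline P_1,f)\ge\frac\delta2\int_{I_0}\int_0^1(f(x)-f(y))^2\,dx\,dy\ge\frac\delta4\Var_\pi(f),
\]
and $\Gap(\overline P_1)>0$. On the other hand, for $n\ge1$, $x\in I_n$ and $y\in(0,1]$ we have $m_{h_n}(x,y)\le\overline Q_{h_n}(x,y)=\mu_{h_n}(A_n)$, whence
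\[
\cE(M_{h_n},\mathbf 1_{I_n})\le\frac{\pi(I_n)(1-\pi(I_n))}{nh_n}=\frac{\Var_\pi(\mathbf 1_{I_n})}{nh_n}.
\]
Thus $h_n\Gap(M_{h_n})\le1/n$, and (iii) fails.
\end{proof}

\begin{example}
If $\mu\ge b>0$ on some interval $(0,\eta)$, then $A(C,h)\subset[\eta h,\infty)\cup\{u:\mu(u)>b/C\}$, so (i) holds. This includes the uniform distribution on $(0,1]\cup(2,3]$, which violates Assumption~\ref{ass:mu}. If instead $\mu(u)\to0$ as $u\downarrow0$, then $\varepsilon(C,h)\to1$ as $h\to\infty$ for every $C$, by bounded convergence, so (i) fails. This is the case for inverse Gamma and inverse Gaussian distributions.
\end{example}

\section{Scaling limits}\label{sec:scaling}

For completeness we record how Theorem~2 of \citet{GLR26} follows from \eqref{eq:mix}. The argument is essentially theirs. Consider a sequence of targets on $\RR^d$ and fix $c>0$. The mean acceptance rate and the scaled expected squared jumping distance are the integrals of the flow against $1$ and against $d^c(y_1-x_1)^2$, respectively. Let $G_d(\ell)$ be either quantity for $P_{\ell d^{-c}}$, and let $\overline G_d(\ell)$ be the same quantity for $\overline P_{\ell d^{-c}}$.

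\begin{proposition}[\citealp{GLR26}]
Suppose that $G_d\to G$ pointwise on $(0,\infty)$. Fix $\ell>0$, and suppose that the functions $g_d(z):=G_d(\ell z)$ are uniformly $\mu$-integrable, as is automatic for acceptance rates. Then $\overline G_d(\ell)\to\int G(\ell z)\,\mu(dz)$.
\end{proposition}

\begin{proof}
By \eqref{eq:mix}, $\overline G_d(\ell)=\int\min(g_d,R)\,d\mu+\int(g_d-R)_+\,d\mu$ for any $R>0$. As $d\to\infty$, the first term tends to $\int\min(G(\ell z),R)\,\mu(dz)$ by bounded convergence. The second tends to zero as $R\to\infty$, uniformly in $d$. Let $d\to\infty$ and then $R\to\infty$.
\end{proof}

\section{Discussion}

Robustness to tuning comes down to the two sides of \eqref{eq:key}. The left side holds because a fraction $C/h$ of the step sizes are still distributed as they were at scale one. The right side holds because a move must be proposed before it is made. Since these bounds are pointwise, they compare the Dirichlet forms of the three kernels for every test function, whether or not a spectral gap exists.

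Theorem~\ref{thm:iff} is a statement about all targets and proposals at once. For a particular algorithm the rate $1/h$ may hold under less, and it would be useful to know the exact dependence of the gap on $\mu$ for Langevin and Hamiltonian proposals.

\end{document}
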